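# Sharp error rates for factorised critics in cooperative multi-agent reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the accuracy of value factorisation in cooperative games that are not decomposable. We consider $N$ heterogeneous agents whose rewards and transitions depend smoothly on about $d$ neighbours, with a total interaction of order one. The critic is a sum of functions of $k$ agents, trained by temporal differences on the team reward. For $k=1$, this is a value-decomposition network. We prove that its error is $O(\sqrt N d^{-k/2})$, and that the resulting policy gradient has a much smaller root-mean-square bias, $O(d^{-k})$ per agent. An explicit game shows that both rates are optimal for every $k$. We deduce a polynomial sample bound for an actor-critic algorithm that knows neither the model nor the interaction graph.

## 1 Introduction

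*Value factorisation* replaces the action-value function of a team, whose table is exponentially large in the number $N$ of agents, by a sum of functions of a few agents each. Sums of one-agent functions give the *value-decomposition network* (VDN in short) of [16]. Larger factors give *coordination graphs*, see [13], [2]. The factors are trained jointly on the temporal difference error of the team, and can then serve as a critic for policy gradient methods, as in [20]. An empirical comparison of factors of different sizes is given in [3].

Why these methods work for interacting agents is only partly understood. In [19], the VDN update is computed in closed form when every agent can decode the global state. The policy improvement result of [20] also uses factors that see the global history, and treats evaluation as a regression problem. In [7], VDN is analysed in *decomposable* games, where the reward and the joint transition kernel are additive over agents, and in other games through a projection at each iteration. Its authors note that decomposability may be rare. They suggest that it should be read as a first-order Taylor approximation, but do not quantify this.

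More recently, Chen and Peng [5] bounded the decomposition error by a measure of Markov entanglement, and obtained $O(\sqrt N)$ for index policies. Their local values are trained independently, and they leave jointly trained factors outside their scope. To our knowledge, the following question has remained open: in a game that is far from decomposable, how accurate is a jointly trained factorised critic, and how accurate is the credit that it assigns to each agent?

We answer this question for on-policy learning over a finite horizon, with smooth interactions on an arbitrary weighted graph of effective degree $d$. No symmetry between agents, convexity or smallness of the total interaction is required. In this model, a constant critic already has error $O(\sqrt N)$, and independently trained critics do no better in general. Our main result is that joint training with factors of size $k$ reduces the error by a factor $d^{-k/2}$, and that the gradient bias per agent is the *square* of this factor. Both exponents are exact. For instance, on the complete graph, VDN has bounded total error and a bias $O(1/N)$ per agent.

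The main difficulty is that the regression takes place under a joint law that is not a product, so the Hoeffding decomposition [8] does not describe it. We use an iterated integration by parts instead, in the spirit of the covariance identity of [4] and the higher-order Stein kernels of [9]. Higher-order derivatives and differences are used for concentration in [1], [12]. Mixed second derivatives bound the cost of distributed control for uncoupled diffusions in [14]. Differentiating a backward equation, and keeping the term carried by the rest of the population, is the technique used for mean-field policy gradients in [11]. We use a finite-difference version of it. The doubling of the rate is analogous to the Aubin–Nitsche effect for Galerkin schemes, see [6].

Section 2 describes the model and states an almost-orthogonality inequality. Section 3 gives the error bounds and their consequence for an actor-critic algorithm. The matching lower bounds are in Section 4, and the proofs of the upper bounds are in Appendix A.

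**Notations.** We write $u\cdot v$ and $|u|$ for the Euclidean product and norm, and $|U|$ for the cardinality of a set. For a random variable or vector $f$, we set $\|f\|=(\mathbb E|f|^2)^{1/2}$ and $\mathrm{sd}(f)=\|f-\mathbb Ef\|$. The supremum norm is $\|f\|_\infty$. The letter $K$ denotes constants that depend only on the parameters $k,H,L,\varepsilon,|\mathcal X|,|\mathcal A|$ introduced below. They never depend on $N$, $d$, the graph or the policy. We write $\lesssim$ for an inequality up to such a constant, and $\asymp$ when it holds in both directions.

## 2 Team problem and factorised critics

Each agent $i\in\{1,\dots,N\}$ has a state in a finite set $\mathcal X$ and an action in a finite set $\mathcal A$. Set $\mathcal Z=\mathcal X\times\mathcal A$. For $t=1,\dots,H$, let $Z_{t,i}=(X_{t,i},\alpha_{t,i})$ be the state-action pair of agent $i$, and let $Z_t=(Z_{t,i})_i$. Given the past, the agents move independently according to
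$$
X_{t,i}\sim P_{t,i}(\cdot\,|Z_{t-1}),\qquad \alpha_{t,i}\sim\pi_{t,i}(\cdot\,|X_{t,i}),
$$
where $P_{1,i}$ is a fixed initial law. We fix an exploration level $0<\varepsilon<1/|\mathcal A|$, and call a policy $\pi$ *admissible* if all its entries are at least $\varepsilon$. All policies below are admissible.

The team reward is $r_t=\sum_i r_{t,i}$, where $r_{t,i}:\mathcal Z^N\to\mathbb R$. Only this sum is observed. The objective and the action-value function are
$$
J(\pi)=\mathbb E\Big[\sum_{t=1}^H r_t(Z_t)\Big],\qquad Q_t(z)=\mathbb E\Big[\sum_{s=t}^H r_s(Z_s)\,\Big|\,Z_t=z\Big].
$$

We regard functions of $Z_t$ as functions of the whole path. Fix a reference point $o\in\mathcal Z$. For a function $f$ of the path, let $e_jf$ be obtained by replacing all the coordinates of agent $j$ by $o$. For a set $U$ of agents, define the commuting difference operators
$$
D_j=1-e_j,\qquad D_U=\prod_{j\in U}D_j .
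$$
We fix an integer $k\ge1$, and assume the following throughout.

**Assumption 2.1.** *There exist $d\ge1$, $L>0$ and a symmetric $N\times N$ matrix $W$ with zero diagonal such that:*

*(i) $0\le W_{ij}\le 1/d$ and $\sum_jW_{ij}\le1$.*

*(ii) With $M=\mathrm{Id}+W$, for all $t,i,x$ and each $\varphi\in\{r_{t,i},\ \log P_{t,i}(x|\cdot)\}$,*
$$
\|D_U\varphi\|_\infty\le L\prod_{j\in U}M_{ij},\qquad 0\le|U|\le k+1 .
$$

**Remark 2.1.** By the fundamental theorem of calculus, (ii) holds for
$$
\varphi(z)=F_i\Big(z_i,\sum_jW_{ij}\psi_{ij}(z_i,z_j)\Big),
$$
when the features $\psi_{ij}$ are bounded and $F_i$ has bounded derivatives of orders $0,\dots,k+1$ in its second argument. This covers softmax transitions driven by neighbourhood averages on any $d$-regular graph. Heterogeneous mean-field systems correspond to $d=N-1$. Since $L$ is arbitrary, the neighbours can jointly change the transition of an agent by an amount of order one. The case $U=\emptyset$ gives $P_{t,i}\ge e^{-L}$ and $|r_{t,i}|\le L$.

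Let $\mathcal V_b$ be the linear span of the functions on $\mathcal Z^N$ that depend on at most $b$ agents. We denote by $\Pi^b_t$ the orthogonal projection in $L^2(\mathbb P)$ onto $\{g(Z_t):g\in\mathcal V_b\}$. The *factorised critic of order $k$* is defined by $\bar Q_{H+1}=0$ and
$$
\bar Q_t=\operatorname*{argmin}_{g\in\mathcal V_k}\ \mathbb E\big[\big(r_t(Z_t)+\bar Q_{t+1}(Z_{t+1})-g(Z_t)\big)^2\big]. \tag{2.1}
$$
The minimiser is unique because every path has positive probability. It is the fixed point of on-policy temporal difference learning in $\mathcal V_k$.

To analyse (2.1), we set
$$
\|D^bf\|^2=\sum_{|U|=b}\|D_Uf\|^2,\qquad \|f\|_*^2=\sum_{b=1}^{k+1}d^{\,b}\,\|D^bf\|^2 .
$$
The next result says that a regression residual at stage $t$ is almost orthogonal to every smooth function of the past.

**Proposition 2.1.** *Let $1\le q\le k+1$. Let $f$ be a function of $(Z_1,\dots,Z_t)$, and let $h$ be a function of $Z_t$ with $\Pi_t^{q-1}h=0$. Then*
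$$
|\mathbb E[fh]|\lesssim d^{-q/2}\,\|f\|_*\,\|D^qh\| .
$$

**Proof.** See Appendix A.3. □

## 3 Policy gradient with a factorised critic

### 3.1 Error bounds

For a function $f$ of $Z_t$, we define the averaged counterfactual advantages (compare [10]) by
$$
G_{t,i}[f](x,a)=\mathbb E\Big[\mathbf 1_{\{X_{t,i}=x\}}\big(f((x,a),Z_{t,-i})-f(Z_t)\big)\Big]. \tag{3.1}
$$
Let $G_t[f]$ be the vector of these numbers, indexed by $(i,x,a)$. If $\pi'$ differs from $\pi$ only in the decision rule $(t,i)$, the Markov property gives
$$
J(\pi')-J(\pi)=(\pi'_{t,i}-\pi_{t,i})\cdot G_{t,i}[Q_t]. \tag{3.2}
$$
Thus $G=(G_t[Q_t])_t$ is the policy gradient. An actor that relies on the critic (2.1) follows $(G_t[\bar Q_t])_t$ instead.

**Theorem 3.1.** *Under Assumption 2.1, for every admissible policy and every $t$,*
$$
\|Q_t-\bar Q_t\|\lesssim\sqrt N\,d^{-k/2}, \tag{3.3}
$$
$$
\big|G_t[Q_t]-G_t[\bar Q_t]\big|\lesssim\sqrt N\,d^{-k}. \tag{3.4}
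$$

**Proof.** See Appendix A.4. □

**Remark 3.1 (On the two rates).** The proof also gives $\mathrm{sd}(Q_t)\lesssim\sqrt N$, so the content of (3.3) is the factor $d^{-k/2}$. Combining (3.3) with the Cauchy–Schwarz inequality would only give $d^{-k/2}$ in (3.4). If the regression target were the full return, the gradient would be exact, by compatibility of the features [17]. Hence (3.4) measures the cost of bootstrapping.

### 3.2 An actor-critic algorithm

We measure the distance from person-by-person optimality by
$$
\mathrm{Gap}(\pi)=\frac1N\sum_{t,i}\ \max_{\pi'}\big(J(\pi')-J(\pi)\big),
$$
where each maximum is over the admissible policies that differ from $\pi$ only in the rule $(t,i)$. The following algorithm combines the empirical version of (2.1) with the conservative update of [15].

> **Algorithm 1: Actor-critic with a critic of order $k$**
>
> **Input:** number of iterations $m$, batch size $n$, step $\eta\in(0,1]$, admissible policy $\pi^1$.
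>
> For $l=1,\dots,m$:
>
> 1. *Critic.* Set $\hat Q_{H+1}=0$. For $t=H,\dots,1$, draw $n$ new episodes under $\pi^l$. Let $\hat Q_t\in\mathcal V_k$ be a least-squares fit of $r_t(Z_t)+\hat Q_{t+1}(Z_{t+1})$ on these episodes.
> 2. *Gradient.* Draw $n$ new episodes under $\pi^l$. Let $\hat G_t$ be the empirical version of (3.1) with $f=\hat Q_t$, and set $\hat G=(\hat G_t)_t$.
> 3. *Actor.* Choose an admissible $\pi^+$ that maximises $\pi^+\cdot\hat G$. Set $\pi^{l+1}=(1-\eta)\pi^l+\eta\pi^+$.

**Theorem 3.2.** *Under Assumption 2.1, there is a constant $K_0$, with the same dependence as $K$, such that for $n\ge K_0N^k\log(2N)$ and $\eta=N^{-1/4}m^{-1/2}$,*
$$
\frac1m\sum_{l=1}^m\mathbb E\big[\mathrm{Gap}(\pi^l)\big]\lesssim d^{-k}+\frac{N^{1/4}}{\sqrt m}+\sqrt{\frac{N^k}{n}} .
$$

**Proof.** See Appendix A.5. □

In particular, for $\gamma\in(0,1)$, an average gap $O(d^{-k}+\gamma)$ is reached with $O(N^{k+1/2}\gamma^{-4}\log(2N))$ episodes.

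**Remark 3.2 (Scope).** The optimality proved below concerns the dependence of (3.3) and (3.4) on $N$ and $d$. We have not optimised the sample bound or the constants, which grow at least exponentially with $H$ in our proof. We make no claim about off-policy training with greedy targets, or about global optimality of the learnt policy.

## 4 An explicit game and matching lower bounds

Let $d$ be a positive integer and $N$ a multiple of $(k+1)d$. Take $H=2$ and $\mathcal X=\mathcal A=\{-1,1\}$, with uniform initial states. Split the agents into independent blocks, each made of $k+1$ groups $C_0,\dots,C_k$ of size $d$. Within a block, let $\bar x_c$ be the mean state of $C_c$. The transitions are given by
$$
\mathbb E[X_{2,i}\,|Z_1=z]=
\begin{cases}
\tfrac12\,a_i\prod_{c=1}^k\bar x_c, & i\in C_0,\\[2pt]
\tfrac12\,x_i, & i\notin C_0 .
\end{cases}
$$
The only nonzero rewards are $r_{2,i}(z)=x_i\prod_{c=1}^k\bar x_c$, for $i\in C_0$.

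Set $W_{ij}=1/((k+1)d)$ for distinct agents of the same block, and $W_{ij}=0$ otherwise. All transition probabilities lie in $[1/4,3/4]$. By Remark 2.1, Assumption 2.1 holds with $L$ depending only on $k$.

**Theorem 4.1.** *In this game, under the uniform policy $\pi$, we have $\bar Q_1=\bar Q_2=0$, and*
$$
\min_{g\in\mathcal V_k}\|Q_2-g\|=\sqrt{\frac N{k+1}}\;d^{-k/2},\qquad
\big|G_1[Q_1]-G_1[\bar Q_1]\big|=\frac1{2^{k+1}}\sqrt{\frac N{k+1}}\;d^{-k},
$$
$$
\mathrm{Gap}(\pi)=\frac{1-2\varepsilon}{(k+1)2^{k+1}}\;d^{-k}.
$$

**Proof.** Condition on the initial states and average over the initial actions. The variables $X_{2,i}$, $i\in C_0$, are then independent uniform signs, independent of the next states of the other agents. Each of those next states is a noisy copy of its own uniform initial state. Hence $Z_2$ is uniform on $\mathcal Z^N$.

The function $Q_2=r_2$ is a sum of $Nd^k/(k+1)$ distinct monomials. Each involves $k+1$ distinct agents and has coefficient $d^{-k}$. These monomials are orthonormal and orthogonal to $\mathcal V_k$. This gives the first identity and $\bar Q_2=0$, and then $\bar Q_1=0$.

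By conditional independence, each block contributes
$$
2^{-(k+1)}\sum_{i\in C_0}a_i\prod_{c=1}^k\bar x_c^{\,2}
$$
to $Q_1$. The initial group means are independent and have second moment $1/d$. Therefore $G_{1,i}[Q_1](x,a)=2^{-(k+2)}d^{-k}a$ for $i\in C_0$, and all other entries of $G$ vanish. The second identity follows, and the third follows from (3.2). □

So no critic of order $k$, however it is trained, improves on the rate (3.3), and the critic (2.1) attains the rate (3.4). Moreover, the gradient computed from (2.1) can vanish at a policy whose gap is of order $d^{-k}$.

**Remark 4.1 (Independent critics).** Joint training is essential. Take blocks with two groups $C_0,C_1$ of size $d$, uniform initial states and the uniform policy. For $i\in C_1$, let the conditional mean of $X_{2,i}$ be half the mean action of $C_0$, and let $r_{2,i}(z)=x_i$. The other next states are uniform and the other rewards are zero.

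Each block contributes $\frac12\sum_{i\in C_0}a_i$ to $Q_1$, and the critic of order one is exact. Suppose instead that each agent runs temporal differences on its own observations and rewards, as in [5]. Then all local values vanish at stage one. The error is $\sqrt{N/8}$ for every $d$, and the whole gradient is lost.

## Appendix A Proofs of the upper bounds

### A.1 Weighted difference norms

Two paths that differ only in agent $j$ have probabilities within a factor $K$ of each other. Indeed, the $H$ factors belonging to agent $j$ lie in $[\varepsilon e^{-L},1]$. At each stage, the logarithm of the factor belonging to $i\ne j$ changes by at most $2LW_{ij}$, and these bounds sum to at most $2L$. Consequently, if an operator $e$ replaces some coordinates of one agent by fixed values, then
$$
\|ef\|\lesssim\|f\|,\qquad\text{and in particular}\qquad\|D_jf\|\lesssim\|f\|. \tag{A.1}
$$
The same bounds are immediate for $\|\cdot\|_\infty$.

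For a set $I$ of at most $k+2$ agents and $0\le q\le k+1$, define
$$
|f|_{I,q}^2=\sum_{U\cap I=\emptyset,\ |U|\le q}d^{|U|}\|D_Uf\|^2 .
$$
The norm $|f|_{I,q,\infty}$ is defined in the same way with $\|\cdot\|_\infty$. Both are nonincreasing in $I$ and nondecreasing in $q$. If the operator $e$ in (A.1) acts on an agent of $I$, it commutes with every $D_U$ in this sum, so it is bounded for both norms.

For a family $u=(u_j)_{j\le N}$ of functions, set
$$
\mathcal N_{I,q}(u)^2=\sum_{j\in I}|u_j|_{I,q}^2+d\sum_{j\notin I}|u_j|^2_{I\cup\{j\},q}.
$$
Write $Df=(D_jf)_j$. For $u=Df$, the second term counts $d^{|U|}\|D_Uf\|^2$ exactly $|U|$ times, for each $U$ disjoint from $I$ with $|U|\le q+1$. The first term is $\lesssim|f|_{I,q}^2$. Hence, for $q\le k$,
$$
|f|_{I,q+1}^2\asymp\|f\|^2+\mathcal N_{I,q}(Df)^2,\qquad \|f\|_*\asymp\mathcal N_{\emptyset,k}(Df). \tag{A.2}
$$

**Lemma A.1.** *Let $q\le k$.*

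*(i) We have $|Tf|_{I,q}\le2^{q/2}\,|T|_{I,q,\infty}\,|f|_{I,q}$.*

*(ii) Let $|I|\le k+1$. Suppose that $\omega_j\ge0$, $\sum_j\omega_j\le2$, and $\omega_j\le1/d$ for $j\notin I$. Then*
$$
\Big|\sum_j\omega_jf_j\Big|_{I,q}^2\lesssim\sum_j\omega_j\,|f_j|^2_{I\cup\{j\},q}.
$$

*(iii) Let $|I|\le k$. If $|T_{ij}|_{\{i,j\},k,\infty}\lesssim M_{ij}$ for all $i,j$, and $v_i=\sum_jT_{ij}u_j$, then $\mathcal N_{I,q}(v)\lesssim\mathcal N_{I,q}(u)$.*

*Assertions (i) and (ii) also hold with supremum norms throughout.*

**Proof.** (i) Iterating $D_j(Tf)=(D_jT)f+(e_jT)D_jf$ gives
$$
\|D_U(Tf)\|\le\sum_{V\subseteq U}\|D_VT\|_\infty\|D_{U\setminus V}f\|.
$$
Apply the Cauchy–Schwarz inequality to these at most $2^q$ terms, multiply by $d^{|U|}$, and sum over $U$.

(ii) Fix $U$ disjoint from $I$, and split the sum according to whether $j\in U$. By the Cauchy–Schwarz inequality and (A.1),
$$
\Big\|D_U\sum_j\omega_jf_j\Big\|^2\lesssim\sum_{j\notin U}\omega_j\|D_Uf_j\|^2+\sum_{j\in U}\omega_j^2\|D_{U\setminus\{j\}}f_j\|^2 .
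$$
Multiply by $d^{|U|}$, use $d\omega_j^2\le\omega_j$ in the last sum, and sum over $U$. The proofs of (i) and (ii) are identical for supremum norms.

(iii) Set $c_j=|u_j|_{I\cup\{j\},q}$. By (i), we can write $T_{ij}u_j=M_{ij}f_{ij}$ with $|f_{ij}|_{I\cup\{i,j\},q}\lesssim c_j$. We use the triangle inequality for the terms $j\in I$. For the others, we use (ii) with the set $I\cup\{i\}$. This gives
$$
|v_i|^2_{I\cup\{i\},q}\lesssim\sum_{j\in I}M_{ij}^2c_j^2+\sum_{j\notin I}M_{ij}c_j^2 .
$$
Let $\theta_i=1$ for $i\in I$ and $\theta_i=d$ otherwise. Then $\sum_i\theta_iM_{ij}^2\le2$ for $j\in I$, and $\sum_i\theta_iM_{ij}\le2d$ for all $j$. Multiplying the last display by $\theta_i$ and summing over $i$ proves the claim. □

### A.2 Integration by parts

For a set $B$ of agents and a function $f$ of $(Z_1,\dots,Z_t)$, let $\mathsf E_{t,B}f$ be obtained by integrating out $(Z_{t,i})_{i\in B}$ under its conditional product law given $Z_{t-1}$. For fixed $t$, these operators commute. They are conditional expectations, hence contractions in $L^2$. We write $\mathsf E_t$ when $B$ contains all the agents.

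**Lemma A.2.** *For every function $f$ of $(Z_1,\dots,Z_t)$, uniformly in $B$,*
$$
|\mathsf E_{t,B}f|_{I,q}\lesssim|f|_{I,q}\qquad\text{if }|I|+q\le k+1, \tag{A.3}
$$
$$
\mathcal N_{I,q}(D\mathsf E_{t,B}f)\lesssim\mathcal N_{I,q}(Df)\qquad\text{if }|I|+q\le k. \tag{A.4}
$$

**Proof.** *Step 1: likelihood ratios.* Let $Z_{t-1}^j$ be $Z_{t-1}$ with its $j$th coordinate replaced by $o$. Define
$$
\ell_{ij}=\frac{P_{t,i}(X_{t,i}|Z^j_{t-1})}{P_{t,i}(X_{t,i}|Z_{t-1})},\qquad
\Lambda_j=\prod_{i\in B}\ell_{ij},\qquad
T_{ji}=\mathbf 1_{\{i\in B\}}(\ell_{ij}-1)\prod_{l\in B,\ l<i}\ell_{lj},
$$
with $\ell_{ij}=1$ when $t=1$. Then $\Lambda_j-1=\sum_iT_{ji}$ and $\mathsf E_{t,\{i\}}T_{ji}=0$.

For $V$ disjoint from $\{i,j\}$ with $|V|\le k$, Assumption 2.1 gives $\|D_V\log\ell_{ij}\|_\infty\le LM_{ij}\prod_{v\in V}W_{iv}$. Therefore
$$
|\log\ell_{ij}|^2_{\{i,j\},k,\infty}\le L^2M_{ij}^2\prod_v(1+dW_{iv}^2)\le3L^2M_{ij}^2 .
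$$
Lemma A.1(ii), with $I=\{j\}$ and weights $M_{ij}$, then shows that $|\sum_{i\in B'}\log\ell_{ij}|_{\{j\},k,\infty}\lesssim1$ for every set $B'$ of agents.

By Lemma A.1(i) and the exponential series, $|\exp(\psi)-1|_{I,k,\infty}\lesssim|\psi|_{I,k,\infty}$ whenever $|\psi|_{I,k,\infty}\lesssim1$. Applying this to the logarithms above, and using Lemma A.1(i) once more, we obtain
$$
|\Lambda_j|_{\{j\},k,\infty}\lesssim1,\qquad|T_{ji}|_{\{i,j\},k,\infty}\lesssim M_{ij}. \tag{A.5}
$$

*Step 2: commutation.* If $j\notin B$, let $e_j'=e_j$. If $j\in B$, let $e_j'$ replace by $o$ only the coordinates of agent $j$ before stage $t$. In both cases, a change of measure gives
$$
e_j\mathsf E_{t,B}f=\mathsf E_{t,B}[\Lambda_j\,e_j'f],
$$
and hence
$$
D_j\mathsf E_{t,B}f=\mathsf E_{t,B}\big[\Lambda_j(1-e_j')f-(\Lambda_j-1)f\big].
$$
We have $(1-e_j')f=(1-e'_j)D_jf$. Moreover, $\mathsf E_{t,B}[T_{ji}\,e_if]=0$, because $e_if$ does not depend on $Z_{t,i}$. Thus
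$$
D_j\mathsf E_{t,B}f=\mathsf E_{t,B}v_j,\qquad v_j=\Lambda_j(1-e'_j)D_jf-\sum_iT_{ji}D_if. \tag{A.6}
$$
By (A.1), (A.5) and Lemma A.1(i), (iii), we have $\mathcal N_{I,q}(v)\lesssim\mathcal N_{I,q}(Df)$ when $|I|+q\le k$.

*Step 3: induction on $q$.* For $q=0$, (A.3) is the contraction property. Suppose that (A.3) holds at level $q$. Applying it to $v_j$ with the set $I\cup\{j\}$, and using Step 2, gives (A.4) at level $q$. By (A.2) and the contraction property, this gives (A.3) at level $q+1$. □

**Lemma A.3.** *For every function $f$ of $(Z_1,\dots,Z_t)$, there is a family $u=(u_j)_j$ of functions of $(Z_1,\dots,Z_t)$ such that*
$$
\mathrm{Cov}(f,h)=\sum_j\mathbb E[u_j\,D_jh]\qquad\text{for every function }h\text{ of }Z_t,
$$
*and $\mathcal N_{I,q}(u)\lesssim\mathcal N_{I,q}(Df)$ whenever $|I|+q\le k$.*

**Proof.** We argue by induction on $t$. Set $\Delta_i=(\mathsf E_{t,\{1,\dots,i-1\}}-\mathsf E_{t,\{1,\dots,i\}})f$. Then $f-\mathsf E_tf=\sum_i\Delta_i$ and $\mathsf E_{t,\{i\}}\Delta_i=0$. Since $e_ih$ does not depend on $Z_{t,i}$, it follows that
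$$
\mathrm{Cov}(f,h)=\sum_i\mathbb E[\Delta_iD_ih]+\mathrm{Cov}(\mathsf E_tf,\mathsf E_th).
$$
The function $\Delta_i$ is unchanged when $f$ is replaced by $D_if$. So (A.3) gives $\mathcal N_{I,q}(\Delta)\lesssim\mathcal N_{I,q}(Df)$. For $t=1$, the last covariance vanishes and we take $u=\Delta$.

For $t>1$, let $u'$ be the family associated with $\mathsf E_tf$ at stage $t-1$. The function $\mathsf E_th$ depends only on $Z_{t-1}$. Apply (A.6) to $h$, with $B$ the set of all agents. The first term of $v_j$ vanishes, so
$$
D_j\mathsf E_th=-\sum_i\mathsf E_t[T_{ji}D_ih].
$$
The required identity therefore holds with $u_i=\Delta_i-\sum_jT_{ji}u_j'$. Since $M$ is symmetric, Lemma A.1(iii) applies to this last sum. We conclude with the induction hypothesis and (A.4):
$$
\mathcal N_{I,q}(u')\lesssim\mathcal N_{I,q}(D\mathsf E_tf)\lesssim\mathcal N_{I,q}(Df). \qquad\square
$$

### A.3 Proof of Proposition 2.1

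Let $h$ be a function of $Z_t$. For $y\in(\mathcal Z\setminus\{o\})^U$, let $\partial_{U,y}h$ be $D_Uh$ evaluated at $z_U=y$. This function does not depend on the agents of $U$, and
$$
D_Uh=\sum_y\mathbf 1_{\{z_U=y\}}\,\partial_{U,y}h .
$$
Let $\nabla^bh$ be the vector $(\partial_{U,y}h)_{|U|=b,\,y}$. By this identity and (A.1), we have $\|\nabla^bh\|\asymp\|D^bh\|$. Note that $\nabla^b$ vanishes on $\mathcal V_{b-1}$.

*Step 1: inverse inequalities.* We claim that, for $g\in\mathcal V_c$ evaluated at $Z_t$, with $c\le k$ and $1\le b\le k+1$,
$$
\|D^bg\|\lesssim\mathrm{sd}(g),\qquad\|g\|_*\lesssim d^{c/2}\|g\|. \tag{A.7}
$$
Given $Z_{t-1}$, the law of $Z_t$ is a product measure $\nu$ whose marginal probabilities are all at least $\kappa=\varepsilon e^{-L}$. Write $\mathrm{Var}_j$ for the variance in coordinate $j$. An independent copy of that coordinate equals $o$ with probability at least $\kappa$, so
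$$
\mathbb E_\nu(D_jg)^2\le2\kappa^{-1}\mathbb E_\nu\mathrm{Var}_jg .
$$
The Hoeffding components $g_U$ of $g$ under $\nu$ vanish for $|U|>k$. Hence
$$
\sum_j\mathbb E_\nu\mathrm{Var}_jg=\sum_U|U|\,\mathbb E_\nu g_U^2\le k\,\mathrm{Var}_\nu g .
$$
Averaging over $Z_{t-1}$ gives the first bound for $b=1$. Since $D_jg\in\mathcal V_k$, we can iterate it. The second bound follows because $D_Ug=0$ for $|U|>c$.

*Step 2: expansion of a covariance.* We construct random vectors $\Sigma_1,\dots,\Sigma_{k+1}$, depending on $f$ but not on $h$, such that for every function $h$ of $Z_t$ and $1\le q\le k+1$,
$$
\mathrm{Cov}(f,h)=\sum_{b=1}^{q-1}\mathbb E[\Sigma_b]\cdot\mathbb E[\nabla^bh]+\mathbb E[\Sigma_q\cdot\nabla^qh]. \tag{A.8}
$$
The entries $\Sigma_{U,y}$ of $\Sigma_b$ will be functions of $(Z_1,\dots,Z_t)$ that satisfy
$$
d^{\,b}\sum_{|U|=b,\ y}|\Sigma_{U,y}|^2_{U,\,k+1-b}\lesssim\|f\|_*^2. \tag{A.9}
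$$
In particular, $\|\Sigma_b\|\lesssim d^{-b/2}\|f\|_*$.

For $b=1$, take $u$ from Lemma A.3 and set $\Sigma_{\{j\},y}=u_j\mathbf 1_{\{Z_{t,j}=y\}}$. Multiplication by this indicator does not increase $|\cdot|_{I,q}$ when $j\in I$. So (A.9) follows from Lemma A.3 with $I=\emptyset$, $q=k$, and from (A.2).

Suppose that $\Sigma_b$ has been constructed for some $b\le k$. Apply Lemma A.3 to $\Sigma_{U,y}$, and call the resulting family $u^{U,y}$. Since $D_j\partial_{U,y}h=0$ for $j\in U$,
$$
\mathrm{Cov}(\Sigma_{U,y},\partial_{U,y}h)=\sum_{j\notin U}\sum_{y'\ne o}\mathbb E\Big[u_j^{U,y}\,\mathbf 1_{\{Z_{t,j}=y'\}}\;\partial_{U\cup\{j\},(y,y')}h\Big].
$$
The same lemma with $I=U$, together with (A.2), gives
$$
d\sum_{j\notin U}|u_j^{U,y}|^2_{U\cup\{j\},\,k-b}\lesssim|\Sigma_{U,y}|^2_{U,\,k+1-b}.
$$
Sum the covariance identities over $(U,y)$. Each entry of $\nabla^{b+1}h$ receives $b+1$ coefficients, and we define the corresponding entry of $\Sigma_{b+1}$ as their sum. This proves (A.8) and (A.9) at the next level.

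*Step 3: the lower-order terms.* Assume now that $\Pi_t^{q-1}h=0$. Set
$$
\mu_b=d^{-b/2}\,|\mathbb E\nabla^bh|\quad(1\le b<q),\qquad\mu_q=d^{-q/2}\,\|\nabla^qh\|.
$$
Fix $1\le c<q$. There exists $g\in\mathcal V_c$ such that $\mathbb Eg=0$ and $\mathbb E\nabla^bg=\mathbb E\nabla^bh$ for $1\le b\le c$. Indeed, these equations are triangular with unit diagonal in the functions $\mathbf 1_{\{z_U=y\}}$, where $|U|\le c$ and $y\in(\mathcal Z\setminus\{o\})^U$. This is because $\partial_{V,y'}\mathbf 1_{\{z_U=y\}}$ vanishes unless $V\subseteq U$, and equals $\mathbf 1_{\{y'=y\}}$ when $V=U$.

Since $h$ is orthogonal to $g$, we have $\mathrm{Cov}(g,h-g)=-\|g\|^2$. Apply (A.8) to the pair $(g,h-g)$. The terms $b\le c$ vanish by the choice of $g$, and $\nabla^bg=0$ for $b>c$. By (A.9) and (A.7),
$$
\|g\|^2\lesssim\|g\|_*\sum_{b=c+1}^q\mu_b\lesssim d^{c/2}\|g\|\sum_{b=c+1}^q\mu_b .
$$
Also, $|\mathbb E\nabla^ch|=|\mathbb E\nabla^cg|\lesssim\|g\|$ by (A.7). Hence $\mu_c\lesssim\sum_{b>c}\mu_b$, and downward induction gives $\mu_c\lesssim\mu_q$ for all $c$.

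Finally, $\mathbb Eh=0$, so (A.8) and (A.9) yield
$$
|\mathbb E[fh]|\lesssim\|f\|_*\sum_{b=1}^q\mu_b\lesssim d^{-q/2}\,\|f\|_*\,\|D^qh\|. \qquad\square
$$

### A.4 Proof of Theorem 3.1

*Step 1: the projection preserves smoothness.* Let $f$ be a function of $Z_t$, and let $1\le q\le k$. The function $h=\Pi^k_tf-\Pi^{q-1}_tf$ belongs to $\mathcal V_k$ and satisfies $\Pi_t^{q-1}h=0$. By Proposition 2.1 and (A.7),
$$
\|h\|^2=\mathbb E[fh]\lesssim d^{-q/2}\|f\|_*\|h\|.
$$
Thus $\|D^q\Pi_t^kf\|=\|D^qh\|\lesssim\|h\|\lesssim d^{-q/2}\|f\|_*$. The differences of order $k+1$ of $\Pi_t^kf$ vanish, so
$$
\|\Pi^k_tf\|_*\lesssim\|f\|_*. \tag{A.10}
$$

*Step 2: the targets are smooth.* For $|U|=b\ge1$, set $\tau_U=\sum_i\prod_{j\in U}M_{ij}$. Each index $i\in U$ contributes at most $d^{1-b}$, and the other indices together contribute at most $d^{1-b}$. Moreover, $\sum_{|U|=b}\tau_U\le2^bN$. Since $\|D_Ur_t\|_\infty\le L\tau_U$, we get $\|D^br_t\|^2\lesssim Nd^{1-b}$ for $1\le b\le k+1$. Hence $\|r_t\|_*\lesssim\sqrt{Nd}$.

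Set $Y_H=r_H$ and $Y_t=r_t+\mathsf E_{t+1}\bar Q_{t+1}$ for $t<H$. Then $Y_t$ is a function of $Z_t$, and $\bar Q_t=\Pi_t^kY_t$. By (A.2) and (A.4), the operator $\mathsf E_{t+1}$ is bounded for $\|\cdot\|_*$. Backward induction, with (A.10) and the Bellman equation for $Q_t$, gives
$$
\|Y_t\|_*+\|\bar Q_t\|_*+\|Q_t\|_*\lesssim\sqrt{Nd}. \tag{A.11}
$$
For a function $f$ of $Z_t$, Proposition 2.1 with $q=1$ and $h=f-\mathbb Ef$ gives $\mathrm{sd}(f)\lesssim d^{-1/2}\|f\|_*$. Hence
$$
\mathrm{sd}(r_t)+\mathrm{sd}(\bar Q_t)+\mathrm{sd}(Q_t)\lesssim\sqrt N. \tag{A.12}
$$

*Step 3: the value error.* The residual $R_t=Y_t-\bar Q_t$ satisfies $\Pi_t^kR_t=0$. By (A.11),
$$
\|D^{k+1}R_t\|=\|D^{k+1}Y_t\|\lesssim\sqrt N\,d^{-k/2}.
$$
Proposition 2.1 with $q=k+1$ shows that, for every function $f$ of $(Z_1,\dots,Z_t)$,
$$
|\mathbb E[fR_t]|\lesssim\sqrt N\,d^{-k-1/2}\,\|f\|_*. \tag{A.13}
$$
Taking $f=Y_t$ gives $\|R_t\|^2\lesssim Nd^{-k}$. Subtracting the recursions for $Q$ and $\bar Q$, we have
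$$
Q_t-\bar Q_t=\mathbb E\Big[\sum_{s=t}^HR_s\,\Big|\,Z_t\Big]. \tag{A.14}
$$
This proves (3.3).

*Step 4: the gradient bias.* For a function $f$ of $Z_t$, set $\beta_i=\mathbb E[f|Z_{t,i}]-\mathbb E[f|X_{t,i}]$. Given $X_{t,i}$, the action $\alpha_{t,i}$ is independent of $Z_{t,-i}$. Therefore
$$
G_{t,i}[f](x,a)=\mathbb P(X_{t,i}=x)\,\beta_i(x,a),
$$
and $|G_t[f]|^2\le\varepsilon^{-1}\sum_i\|\beta_i\|^2$.

Given all the states at stage $t$, the $\beta_i$ are centred and independent. So $\beta=\sum_i\beta_i\in\mathcal V_1$ satisfies $\|\beta\|^2=\sum_i\|\beta_i\|^2=\mathbb E[\beta f]$. It follows that
$$
|G_t[f]|\lesssim\sup\big\{\mathbb E[g(Z_t)f]:\ g\in\mathcal V_1,\ \mathbb Eg=0,\ \|g\|\le1\big\}\le\mathrm{sd}(f). \tag{A.15}
$$
Every such $g$ has $\|g\|_*\lesssim\sqrt d$ by (A.7). Applying (A.13) at the stages $s\ge t$, and using (A.14), we obtain
$$
\big|\mathbb E[g(Z_t)(Q_t-\bar Q_t)]\big|\le\sum_{s=t}^H\big|\mathbb E[g(Z_t)R_s]\big|\lesssim\sqrt N\,d^{-k}.
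$$
Together with (A.15), this proves (3.4). □

### A.5 Proof of Theorem 3.2

We condition on the current policy $\pi=\pi^l$, and set $\delta=(N^k/n)^{1/2}$. We may assume that $\delta\le1$. Norms of estimated functions are taken under an independent episode generated by $\pi$.

*Step 1: the critic.* For $g\in\mathcal V_c$ with $c\le k$, we have $\|g\|_\infty\lesssim N^{c/2}\|g\|$. This is clear for $c=0$. For $c\ge1$, the functions $\partial_{\{j\},y}g$ belong to $\mathcal V_{c-1}$, so induction and (A.7) give
$$
\|g\|_\infty\le|\mathbb Eg|+2\sum_{j,y}\|\partial_{\{j\},y}g\|_\infty\lesssim\|g\|+N^{c/2}\|\nabla^1g\|\lesssim N^{c/2}\|g\|.
$$
Let $\phi$ be the vector formed by an orthonormal basis of $\mathcal V_k$ under the law of $Z_t$. The last bound means that $\rho:=\max_z|\phi(z)|^2\lesssim N^k$. The dimension of $\mathcal V_k$ is $\mathbb E|\phi|^2\le\rho$.

We use the matrix Chernoff bound [18, Theorem 1.1] in the following form. Consider $n$ independent positive semidefinite $p\times p$ matrices with mean $\mathrm{Id}$ and norm at most $\rho$. Their average has an eigenvalue below $1/2$ with probability at most $p\exp(-n/(8\rho))$.

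Let $\mathcal E_t$ be the event that the empirical Gram matrices at stages $t,\dots,H$ all dominate $\frac12\mathrm{Id}$. For $K_0$ large enough,
$$
\mathbb P(\mathcal E_1^c)\lesssim N^k\exp\big(-1/(K\delta^2)\big)\lesssim\delta. \tag{A.16}
$$

Condition on the batches used at stages $t+1,\dots,H$. Let $\tilde Q_t=\Pi^k_t(r_t+\hat Q_{t+1})$ and $\xi=r_t+\hat Q_{t+1}-\tilde Q_t$. Then $\mathbb E[\phi\xi]=0$. Since $\mathcal V_k$ contains the constants, (A.12) gives
$$
\|\xi\|\le K\sqrt N+\|\hat Q_{t+1}-\bar Q_{t+1}\|.
$$
On $\mathcal E_t$, the normal equations show that $\|\hat Q_t-\tilde Q_t\|$ is at most twice the Euclidean norm of the empirical mean of $\phi\xi$. This empirical mean has second moment at most $\rho\|\xi\|^2/n$. Also, $\|\tilde Q_t-\bar Q_t\|\le\|\hat Q_{t+1}-\bar Q_{t+1}\|$.

Therefore $\lambda_t=\mathbb E[\|\hat Q_t-\bar Q_t\|\mathbf 1_{\mathcal E_t}]$ satisfies
$$
\lambda_t\le\lambda_{t+1}+K\delta(\sqrt N+\lambda_{t+1}),\qquad\lambda_{H+1}=0,
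$$
and so $\lambda_t\lesssim\delta\sqrt N$.

*Step 2: the gradient.* Given the critic, $\hat G_t$ is an average of $n$ independent vectors with mean $G_t[\hat Q_t]$. By (A.1) and (A.7), each has second moment $\lesssim\|D^1\hat Q_t\|^2\lesssim\mathrm{sd}(\hat Q_t)^2$. Step 1 and (A.12) then give
$$
\mathbb E\big[|\hat G_t-G_t[\hat Q_t]|\,\mathbf 1_{\mathcal E_1}\big]\lesssim\sqrt{N/n}.
$$
By (A.15), we also have $|G_t[\hat Q_t]-G_t[\bar Q_t]|\lesssim\|\hat Q_t-\bar Q_t\|$. Combining these bounds with (3.4), we obtain
$$
\mathbb E\big[|\hat G-G|\,\mathbf 1_{\mathcal E_1}\big]\lesssim\sqrt N\,(d^{-k}+\delta).
$$

Let $\pi^*$ be an admissible maximiser of $\pi^*\cdot G$. By (3.2), $(\pi^*-\pi)\cdot G=N\,\mathrm{Gap}(\pi)$. Since $\pi^+$ is a maximiser for $\hat G$, and $|\pi^*-\pi^+|\lesssim\sqrt N$,
$$
(\pi^*-\pi^+)\cdot G\lesssim\sqrt N\,\min\{|\hat G-G|,\ |G|\}.
$$
We have $|G|\lesssim\sqrt N$ by (A.12) and (A.15). Use the first term of the minimum on $\mathcal E_1$ and the second on its complement. With (A.16), this gives
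$$
\mathbb E[(\pi^+-\pi)\cdot G]\ge N\,\mathrm{Gap}(\pi)-KN(d^{-k}+\delta). \tag{A.17}
$$

*Step 3: the actor.* Fix $\pi^+$, and let $\pi^{(u)}=\pi+u(\pi^+-\pi)$ for $u\in[0,1]$. These policies are admissible. Order the pairs $v=(t,i)$ lexicographically, and set
$$
\zeta_v=\frac{(\pi_v^+-\pi_v)(\alpha_v|X_v)}{\pi_v^{(u)}(\alpha_v|X_v)} .
$$
Differentiating the probability of a path twice gives
$$
\frac{\mathrm d^2}{\mathrm du^2}J(\pi^{(u)})=2\,\mathbb E_{\pi^{(u)}}\Big[\Big(\sum_tr_t(Z_t)\Big)\sum_{v<v'}\zeta_v\zeta_{v'}\Big].
$$
Under $\pi^{(u)}$, the $\zeta_v$ are martingale differences bounded by $1/\varepsilon$. The double sum is therefore centred, and its second moment is
$$
\sum_{v'}\mathbb E_{\pi^{(u)}}\Big[\zeta_{v'}^2\Big(\sum_{v<v'}\zeta_v\Big)^2\Big]\lesssim N^2 .
$$
By (A.12) under $\pi^{(u)}$, the second derivative is at most $KN^{3/2}$ in absolute value. Taylor's formula and (A.17) now yield
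$$
\mathbb E[J(\pi^{l+1})-J(\pi^l)]\ge\eta N\,\mathbb E[\mathrm{Gap}(\pi^l)]-K\eta N(d^{-k}+\delta)-K\eta^2N^{3/2}.
$$
Summing over $l$ and using $|J|\le HLN$, we get
$$
\frac1m\sum_{l=1}^m\mathbb E[\mathrm{Gap}(\pi^l)]\lesssim d^{-k}+\delta+\frac1{\eta m}+\eta\sqrt N .
$$
The choice $\eta=N^{-1/4}m^{-1/2}$ gives the result. □
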